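\documentclass[review]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ei}{\mathbb{E}_{(i)}}
\newcommand{\Pri}{\mathbb{P}_{(i)}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sRF}{\hat{\sigma}^2_{RF}}
\newcommand{\sboot}{\hat{\sigma}^2_{RFboot}}
\newcommand{\sfast}{\hat{\sigma}^2_{RFfast}}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\begin{frontmatter}

\title{Limits of Bias Correction for Residual Variance Estimation with Random Forest Out-Of-Bag Errors.}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The residual variance of a regression model can be estimated from the out-of-bag errors of a random forest, and a bootstrap with fixed tree structure has been proposed to remove the bias of this estimate. We ask how much bias it can remove. We consider infinite forests, Gaussian errors, an unrestricted covariate distribution on $[0,1]^p$ and $s$-H\"older regression functions with $s<p/2$. Without correction, the worst-case bias is at least of order $n^{-2s/(2s+p)}$. We prove that for Breiman's forest the corrected estimator obeys the same lower bound up to a logarithmic factor, for every deterministic choice of the resample size, the number of leaves and the number of candidate directions. For forests whose cuts ignore the responses the correction can help, but the worst-case bias remains at least of order $n^{-2s/(s+p)}$. For $s\le1$ we construct a forest that attains this order.
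\end{abstract}

\end{frontmatter}

\section{Introduction}

A random forest \cite{breiman2001random} predicts each training response from the trees that have not seen it. The sample variance $\sRF$ of the resulting out-of-bag (OOB) errors is a natural estimate of the residual variance, and it is used, for example, to build prediction intervals \cite{ramosaj2021interpretable}. It tends to be too large, because an OOB error contains the estimation error of the forest as well as the noise. Mendez and Lohr \cite{mendez2011estimating} therefore proposed to subtract a bootstrap estimate of the excess, which gives an estimator $\sboot$. Ramosaj and Pauly \cite{ramosaj2019consistent} proved that $\sRF$ is $L_1$-consistent whenever the forest is $L_2$-consistent. They also studied the consistency of $\sboot$ and introduced a cheaper correction $\sfast$. These results contain no rates, so they leave open whether either correction reduces the order of the bias.

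There is room for such a reduction. If the regression function is $s$-H\"older in $p$ variables, its minimax squared error is of order $n^{-2s/(2s+p)}$ \cite{stone1982optimal}, but the residual variance can often be estimated with a much smaller error. This is achieved by normalized residual sums of squares \cite{hall1990variance} and by differences of nearby responses \cite{liitiainen2010residual,shen2020optimal}; see \cite{aronow2026nearly,dobriban2026improved} for recent progress on the optimal rate. It is also known that plain residuals of an optimally smoothed fit are inferior to differences when the mean is rough \cite{wang2008effect}. For forests, lower bounds on the prediction error are given in \cite{lin2006random,klusowski2021sharp}, among others, and a bootstrap correction of the predictions is studied in \cite{hooker2018bootstrap}. A lower bound on the prediction error does not transfer to $\sboot$, however, since this error is what the correction is designed to cancel. We are not aware of any earlier rate for $\sboot$ beyond the minimax lower bounds that apply to all estimators.

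In the present paper we bound the worst-case bias of the three estimators. We consider infinite forests, Gaussian errors, $s<p/2$ and an unrestricted covariate distribution. Our main result is that for Breiman's forest, under any deterministic tuning, $\sboot$ has worst-case bias at least $n^{-2s/(2s+p)}$ up to a logarithmic factor. Small trees miss a part of the signal that the bootstrap cannot see either, while for large trees the bootstrap subtracts too much. For forests whose cuts ignore the responses we prove the lower bound $n^{-2s/(s+p)}$, and we show by an example that it is exact for $s\le1$. For such $s$, a uniform root-$n$ rate is thus impossible without correction and impossible for Breiman's forest with correction. It is possible for a corrected response-independent forest if and only if $s\ge p/3$, whereas a classical normalization needs only $s\ge p/4$.

Section 2 describes the model and the classes of forests. Section 3 contains the lower bounds and the example, and Section 4 lists what remains open. The proofs are collected in the appendix.

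\section{Model Framework and Random Forest}

We observe i.i.d.\ pairs $(\X_i,Y_i)$, $i=1,\dots,n$, from the model
\begin{align}\label{Model}
Y=m(\X)+\epsilon,\qquad \epsilon\sim N(0,\sigma^2)\text{ independent of }\X\in[0,1]^p .
\end{align}
Throughout, $0<s<p/2$ is fixed and
$$r_n=n^{-2s/(2s+p)},$$
so that $r_n$ exceeds $n^{-1/2}$ by a power of $n$. Write $s=s_0+\alpha$ with an integer $s_0\ge0$ and $0<\alpha\le1$. The H\"older ball consists of the functions whose partial derivatives of order at most $s_0$ are bounded by one, and whose derivatives of order $s_0$ are $\alpha$-H\"older with constant one in the maximum norm. Let $\mathcal P$ be the set of models \eqref{Model} with $m$ in this ball, $0<\sigma\le1$ and any law of $\X$. The worst-case bias of an estimator is
$$\Bias(\hat\sigma^2)=\sup_{\mathcal P}\big|\E[\hat\sigma^2]-\sigma^2\big| .$$
It is a lower bound for the worst-case $L_1$-error. All our lower bounds use only models with $\sigma=1$. The letters $c$ and $C$ denote positive constants depending only on $s$ and $p$, and \emph{large $n$} means $n\ge n_0(s,p)$.

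As in \cite{scornet2015consistency,ramosaj2019consistent}, the randomness of a tree is a variable $\Theta$ independent of the data. It includes a resample of size $a_n$, drawn either without replacement ($a_n\le n-1$) or with replacement ($a_n\le n$). Let $\nu_j$ be the multiplicity of observation $j$, which is \emph{in-bag} if $\nu_j>0$, and put $N(A)=\sum_j\nu_j\one\{\X_j\in A\}$. A tree divides the cube by successive axis-parallel cuts into boxes $A$ with $N(A)\ge1$, its leaves. In a general \emph{forest}, the leaves may depend on $\Theta$, on all covariates and on the in-bag responses.

Let $\Ei$ and $\Pri$ refer to $\Theta$ alone, conditionally on $\nu_i=0$. If $A(\X_i)$ is the leaf containing $\X_i$, the OOB weights of a tree and of the infinite forest are
\begin{align}\label{Weights}
w_{ij}=\frac{\nu_j\one\{\X_j\in A(\X_i)\}}{N(A(\X_i))},\qquad W_{ij}=\Ei[w_{ij}] .
\end{align}
The matrix $W$ is non-negative, has row sums one and vanishes on the diagonal. Writing $Y$, $\epsilon$ and $\m$ also for the vectors of the $Y_i$, $\epsilon_i$ and $m(\X_i)$, the OOB predictions $m_n^{OOB}(\X_i)$ form the vector
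$$g=WY .$$
Note that $g_i$ does not depend on $Y_i$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_n^2=\|\cdot\|^2/n$, and $\|\cdot\|_F$, $\|\cdot\|_{op}$ for the Frobenius and operator norms.

We consider two classes of forests. A forest is \emph{response-independent} if its leaves depend only on $\Theta$ and $\X_1,\dots,\X_n$. It is of \emph{Breiman type} if there are integers $t_n\ge1$ and $1\le k_n\le a_n$ with the following properties.
\begin{itemize}
\item[(B1)] The leaves depend only on $\Theta$ and the in-bag observations, and they do not change when all responses change sign.
\item[(B2)] Each tree has at most $t_n$ leaves, and each leaf $A$ has $N(A)\ge k_n$.
\item[(B3)] In a tree with fewer than $t_n$ leaves, no leaf with $N(A)>k_n\log n$ is divisible. Here, $A$ is divisible if in each of the $p$ directions it can be cut into two parts that both have $N(\cdot)\ge k_n$.
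\item[(B4)] Sampling is with replacement, or $a_n\le0.9\,n$, or $k_n=1$.
\end{itemize}

Breiman's forest, as described in \cite{scornet2015consistency,ramosaj2019consistent}, cuts by the CART criterion until it has $t_n$ leaves or no further cut separates in-bag points. The criterion is invariant under a change of sign, and we assume as usual that ties are broken by position or at random. This forest is then of Breiman type with $k_n=1$, for both resampling schemes and all values of $m_{try}$, $a_n$ and $t_n$. The class also allows other sign-invariant criteria, a minimal leaf size $k_n$ subject to (B4), and, for large $n$, the common rule that cells with at most five points are not cut.

For $j\ne i$, both resampling schemes satisfy
\begin{align}\label{Moments}
\rho:=\Pri(\nu_j>0)\le\Ei[\nu_j]=\frac{a_n}{n-1},\qquad \Ei[\nu_j^2]\le\frac{2a_n}{n-1}.
\end{align}
We will use the following form of Hoeffding's variance bound for $U$-statistics \cite{hoeffding1948class}.

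\begin{lemma}\label{VarianceDrop}
Let $Z_j$, $j\ne i$, be independent of each other and of $\Theta$, and let $f_\Theta$ be a square integrable function of $\Theta$ and of the $Z_j$ with $\nu_j>0$. Then, with variances taken over the $Z_j$,
$$\Var\big(\Ei[f_\Theta]\big)\le\rho\,\Ei\big[\Var(f_\Theta)\big].$$
\end{lemma}

\section{Residual Variance Estimation}

Let $H$ be the matrix that subtracts from a vector its mean. The OOB estimator and the fast correction of \cite{ramosaj2019consistent} are
$$\sRF=\|H(Y-g)\|_n^2,\qquad \sfast=(1-a_n^{-2})\,\sRF .$$
The first result is our benchmark. It follows from the standard lower bound argument for regression, with some care for the centering and for the factor $1-a_n^{-2}$.

\begin{theorem}\label{Plain}
For large $n$ and every forest,
$$\Bias(\sRF)\ge c\,r_n\qquad\text{and}\qquad\Bias(\sfast)\ge c\,r_n .$$
\end{theorem}

\subsection{Bias-corrected Estimation for Breiman's Forest}

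We use the bootstrap of \cite{mendez2011estimating} in the form given in \cite{ramosaj2019consistent}. Given the data, draw vectors $\epsilon_1^*,\dots,\epsilon_B^*$ with i.i.d.\ entries of mean zero and variance $\sRF$. The trees are kept and the responses are replaced by $g+\epsilon_b^*$, so that
$$\sboot=\sRF-\hat R_B,\qquad \hat R_B=\frac1B\sum_{b=1}^B\|W(g+\epsilon_b^*)-g\|_n^2 .$$
With $v=\|W\|_F^2/n\in[0,1]$, the conditional mean of $\hat R_B$ given the data is $v\,\sRF+\|g-Wg\|_n^2$. Hence
\begin{align}\label{Identity}
\E[\sboot]=\E\big[(1-v)\,\sRF\big]-\E\|g-Wg\|_n^2 .
\end{align}
In particular, the bias depends neither on $B$ nor on the family from which the bootstrap errors are drawn.

\begin{theorem}\label{Breiman}
For large $n$ and every forest of Breiman type,
$$\Bias(\sboot)\ge c\,\frac{n^{-2s/(2s+p)}}{(\log n)^{p+6}} .$$
\end{theorem}

The proof distinguishes two cases according to $\tau=\min(t_n,a_n/k_n)$, which bounds the number of leaves. The bias has opposite signs in the two cases.

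\begin{lemma}[Small trees]\label{Small}
For large $n$ and every forest satisfying (B1) and (B2), there is a model in $\mathcal P$ with $\sigma=1$ in which
$$\E[\sboot]-1\ge c\,r_n-C\,\frac{\tau}{n}(\log n)^{p+4}.$$
\end{lemma}

\begin{lemma}[Large trees]\label{Large}
For large $n$ and every forest of Breiman type with $\tau\ge\sqrt n$, there is a model in $\mathcal P$ with $\sigma=1$ and $m\equiv0$ in which
$$\E[\sRF]-1\le\frac{C\,\tau}{n(\log n)^2}\qquad\text{and}\qquad\E[\sboot]-1\le-\frac{c\,\tau}{n(\log n)^2}.$$
\end{lemma}

\begin{remark}[Source and Scope of the Overcorrection]\mbox{ }\\
(a) The first term in \eqref{Identity} already removes the noise contribution to first order if $W$ is fixed. The second term is meant to measure the approximation error, but it also picks up noise unless $W^2\approx W$. In Lemma \ref{Large}, many covariate values are just frequent enough to get their own leaf in half of the resamples. Each of them contributes, with probability bounded away from zero, an eigenvalue far from both $0$ and $1$ to a matrix that approximates $W$.\\
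(b) The covariate distributions in both lemmas are discrete and depend on $n$. The one in Lemma \ref{Large} also depends on the tuning parameters. Theorem \ref{Breiman} makes no claim about a fixed covariate distribution.
\end{remark}

\subsection{Bias-corrected Estimation for Response-independent Forests}

The overcorrection can be reduced by making $W$ almost idempotent. For response-independent forests this is the only way to beat the order $r_n$, and a second-order error then limits the gain.

\begin{theorem}\label{Independent}
For large $n$ and every response-independent forest,
$$\Bias(\sboot)\ge c\,n^{-2s/(s+p)} .$$
If a sequence of such forests has $\Bias(\sboot)=o(r_n)$, then $\E\|W-W^2\|_F^2=o(\E\|W\|_F^2)$. Both statements remain true if $\mathcal P$ is restricted to uniformly distributed covariates.
\end{theorem}

To attain this bound, we let all trees share one partition, which is built from all $n$ covariates. Call $[0,1]^p$ the dyadic box of level $0$, and obtain the boxes of level $l+1$ by halving those of level $l$ in direction $(l\bmod p)+1$. Fix an integer $2\le k\le n/2$ and put $J=\lceil\log_2(n/k)\rceil$. Each node consists of a cell $A$ and a dyadic box $D\subseteq A$. Starting from $A=D=[0,1]^p$, process every node as follows.
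\begin{enumerate}
\item If $D$ has level $J$ or contains fewer than $2k$ of the $\X_j$, declare $A$ a leaf.
\item Otherwise halve $D$. If both halves contain at least $k$ of the $\X_j$, cut $A$ along the same hyperplane and give each child its half of $D$.
\item If only one half does, keep $A$, replace $D$ by this half and return to Step 1.
\end{enumerate}
Every leaf contains at least $k$ observations. We draw $a_n=n-k+1$ points without replacement, so that every leaf has an in-bag point. We call the result the \emph{shared-partition forest}. For comparison, we also consider $\tilde\sigma^2=\sRF/(1+v)$, which is the classical normalization by degrees of freedom \cite{hall1990variance}.

\begin{theorem}\label{Example}
Let $s\le1$. The shared-partition forest satisfies
\begin{align*}
\Bias(\sRF)+\Bias(\sfast)&\le C\big((k/n)^{2s/p}+k^{-1}\big),\\
\Bias(\sboot)&\le C\big((k/n)^{2s/p}+k^{-2}\big),\\
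\Bias(\tilde\sigma^2)&\le C\,(k/n)^{2s/p}.
\end{align*}
With Gaussian bootstrap errors and any $B\ge1$, the worst-case $L_1$-errors over $\mathcal P$ obey the same bounds with $Cn^{-1/2}$ added.
\end{theorem}

The choices $k=\lceil n^{2s/(2s+p)}\rceil$ and $k=\lceil n^{s/(s+p)}\rceil$ show that the orders in Theorems \ref{Plain} and \ref{Independent} are exact for $s\le1$. The choice $k=2$ gives $\tilde\sigma^2$ the bias bound $n^{-2s/p}$ familiar from difference-based estimators. Call an estimator \emph{uniformly root-$n$ consistent} if its worst-case $L_1$-error over $\mathcal P$ is $O(n^{-1/2})$. Comparing the exponents with $1/2$ gives the following.

\begin{corollary}\label{Thresholds}
Let $s\le1$ and $s<p/2$, and let the bootstrap errors be Gaussian.\\
(a) No sequence of forests makes $\sRF$ or $\sfast$ uniformly root-$n$ consistent, and no sequence of forests of Breiman type does so for $\sboot$.\\
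(b) Some sequence of response-independent forests does so for $\sboot$ if and only if $s\ge p/3$.\\
(c) The shared-partition forest with $k=2$ does so for $\tilde\sigma^2$ if $s\ge p/4$.
\end{corollary}

For example, take Lipschitz functions of four variables. The best worst-case bias of $\sRF$ is of order $n^{-1/3}$, and the corrected Breiman forest can improve on it by at most a logarithmic factor. The best corrected response-independent forest has order $n^{-2/5}$, while $\tilde\sigma^2$ achieves $n^{-1/2}$.

\section{Conclusion}

We have bounded how far the consistency results of \cite{ramosaj2019consistent} can be sharpened to rates when $s<p/2$ and the covariate distribution is unrestricted. The fast correction cannot beat the regression rate $r_n$ for any forest. The bootstrap correction cannot beat it by more than a logarithmic factor for Breiman's forest with deterministic tuning. For response-independent forests and $s\le1$, the best worst-case bias of the bootstrap correction is exactly of order $n^{-2s/(s+p)}$, and it is attained when all trees use the same partition.

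Several questions are not settled here. We do not know whether Theorem \ref{Breiman} holds for uniformly distributed covariates, for data-driven tuning, or without the logarithm, and the true worst-case bias under CART cuts may be larger than our bound. The lower bounds hold for all $s<p/2$, but we have matched Theorems \ref{Plain} and \ref{Independent} only for $s\le1$. Finally, our results do not cover bootstraps that regrow the trees, or the proximity-based estimator of \cite{mendez2011estimating}.

\section{Appendix.}

Throughout, $n$ is large, we write $a,t,k$ for $a_n,t_n,k_n$, and all $O(\cdot)$ and $o(\cdot)$ terms are uniform over the forests considered. The symbol $\E_\epsilon$ denotes expectation over the errors with everything else fixed. An event is \emph{negligible} if its probability is $O(n^{-10})$. The variables that we average are bounded by $Cn(1+\max_j\epsilon_j^2)$. By the Cauchy--Schwarz inequality, a negligible event thus contributes $O(n^{-3})$ to their means, which is absorbed in the bounds below. We use Chernoff's bounds for binomial and hypergeometric variables \cite{hoeffding1963probability}.

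The lower bounds use the usual random bump functions. Fix a smooth $\varphi:\R^p\to[0,1]$ with $\varphi(0)=1$ and support in $(-1/2,1/2)^p$. Divide $[0,1]^p$ into $K=L^p$ equal cubes with centers $z$, and set
\begin{align}\label{Bumps}
m_\xi(\mathbf x)=\delta\sum_z\xi_z\,\varphi\big(L(\mathbf x-z)\big),\qquad\delta=c_0L^{-s},
\end{align}
where the $\xi_z$ are independent and uniform on $[-1,1]$. For small $c_0=c_0(s,p)$, every $m_\xi$ lies in the H\"older ball. Let $n_z$ be the number of covariates in the cube with center $z$, and let
$$\mathcal E=\{n/(2K)+1\le n_z\le2n/K\text{ for all }z\}.$$
In all applications each cube has probability $1/K$ and $n/K$ grows like a power of $n$, so the complement of $\mathcal E$ is negligible.

The \emph{grid model} has $L=\lceil n^{1/(2s+p)}\rceil$, $m=m_\xi$, $\sigma=1$ and $\X$ uniform on the $K$ centers. Here $\delta^2\asymp K/n\asymp r_n$, so that
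\begin{align}\label{SNR}
\delta^2\max_zn_z\le C\quad\text{on }\mathcal E .
\end{align}
Expectations in the grid model include $\xi$. A lower bound for such an expectation holds for at least one fixed $\xi$, and hence in a model from $\mathcal P$.

\begin{proof}[Proof of Lemma \ref{VarianceDrop}]
For fixed $\Theta$, let $f_\Theta=\sum_Uf_{\Theta,U}$ be the orthogonal Hoeffding decomposition, indexed by the subsets $U$ of $\{j:j\ne i\}$. The components of $\Ei[f_\Theta]$ are $\Ei[f_{\Theta,U}]$. We have $f_{\Theta,U}=0$ unless $\nu_j>0$ for all $j\in U$. For $U\ne\emptyset$, this event has $\Pri$-probability at most $\rho$. The Cauchy--Schwarz inequality gives $(\Ei[f_{\Theta,U}])^2\le\rho\,\Ei[f_{\Theta,U}^2]$. Now take expectations and sum over $U\ne\emptyset$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Plain}]
Consider the grid model and put $e=\m-g$. With bars denoting means,
$$\sRF=\|H\epsilon\|_n^2+\|He\|_n^2+\frac2n\sum_{i=1}^n\epsilon_ie_i-2\bar\epsilon\,\bar e .$$
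The first term has mean $1-1/n$. The third has mean zero, since $e_i$ is independent of $\epsilon_i$. As $|\bar e|\le2+\max_j|\epsilon_j|$, we have $\E|\bar\epsilon\,\bar e|\le C\sqrt{\log n/n}=o(r_n)$.

Given the data, $g$ is fixed and the $\xi_z$ are independent. Therefore
$$\E\big[\|He\|_n^2\mid\text{data}\big]\ge\delta^2\sum_z\frac{n_z}{n}\Big(1-\frac{n_z}{n}\Big)\Var(\xi_z\mid\text{data}).$$
Given the covariates, a sufficient statistic for $\xi_z$ is $\xi_z$ plus Gaussian noise of variance $1/(\delta^2n_z)$. The mean posterior variance is positive and non-decreasing in the noise variance, so by \eqref{SNR} it is at least $c$ on $\mathcal E$. Thus, for some $c_1=c_1(s,p)>0$,
\begin{align}\label{GridBias}
\E[\sRF]\ge1+c_1r_n\quad\text{in the grid model.}
\end{align}
This proves the first claim.

If $a^{-2}\le c_1r_n/4$, then \eqref{GridBias} gives $\E[\sfast]\ge1+c_1r_n/2$. Otherwise, let $\X$ be constant, $m\equiv0$ and $\sigma=1$. Then $W_{ij}=1/(n-1)$ for $j\ne i$ and $\E[\sRF]=n/(n-1)$. Hence $\E[\sfast]-1\le1/(n-1)-a^{-2}\le-c\,r_n$.
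\end{proof}

\begin{proof}[Proof of Lemma \ref{Small}]
We work in the grid model and bound the terms that \eqref{Identity} subtracts from $\E[\sRF]$. Let $\mu$ be the law of $\X$. Boxes have at most $K^2\le n^2$ different non-empty intersections with the grid.

\emph{Step 1: the weights.} Fix $i$, condition on $\nu_i=0$ and put $\omega_i=\sum_jw_{ij}^2$. Outside a negligible event, $\max_j\nu_j\le\log n$, so that the number $d$ of distinct in-bag indices is at least $a/\log n$. Given $\Theta$, their covariates are i.i.d. By Chernoff's bound and a union bound, outside a negligible event every box with $d\mu(A)\ge100\log n$ contains at least $d\mu(A)/2$ of them. Then every box with $N(A)\ge1$ satisfies
$$\mu(A)\le100\log n\,\frac{N(A)}{d}\le100(\log n)^2\,\frac{N(A)}{a}.$$
Moreover, $\omega_i\le\log n/N(A(\X_i))$. By (B1), $\X_i$ is independent of the tree and of these events, and by (B2) there are at most $\tau$ leaves. Summing over the leaves gives
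\begin{align}\label{Omega}
\E\,\Ei[\omega_i]\le C\,\frac\tau a(\log n)^3 .
\end{align}
Since $w_{ij}=0$ unless $\nu_j>0$, we have $W_{ij}^2\le\rho\,\Ei[w_{ij}^2]$, and so $\E[v]\le C\tau(\log n)^3/n$. Outside a negligible event, $\sRF\le4\max_jY_j^2\le C\log n$. Hence
\begin{align}\label{FirstTerm}
\E[v\,\sRF]\le C\,\frac\tau n(\log n)^4 .
\end{align}

\emph{Step 2: the predictions.} Fix covariates in $\mathcal E$. For a fixed $u\in\R^n$, the sum $\sum_ju_jY_j$ is centered and sub-Gaussian in $(\xi,\epsilon)$, with variance proxy
$$\|u\|^2+\delta^2\sum_z\Big(\sum_{j:\X_j=z}u_j\Big)^2\le C\|u\|^2$$
by \eqref{SNR}. Given $\Theta$, the row $(w_{ij})_j$ is one of at most $n^2$ vectors that do not depend on the responses. By a union bound, the tree prediction $T_i=\sum_jw_{ij}Y_j$ satisfies $T_i^2\le C\omega_i\log n$ outside a negligible event.

Put $\phi(\xi)=\E_\epsilon[g_i]$ and $V(\xi)=\Var_\epsilon(g_i)$. Lemma \ref{VarianceDrop} gives $V(\xi)\le\rho\,\Ei\E_\epsilon[T_i^2]$. Differentiation of the Gaussian density yields
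$$\frac{\partial\phi}{\partial\xi_z}=\delta\,\Cov_\epsilon\Big(g_i,\sum_{j:\X_j=z}\epsilon_j\Big).$$
The sums on the right are orthogonal with variances $n_z$, so Bessel's inequality and \eqref{SNR} give $\|\nabla\phi\|^2\le CV$. By (B1), $\phi$ is odd and hence has mean zero. The Poincar\'e inequality for the uniform law on $[-1,1]^K$, whose constant is $4/\pi^2$ for every $K$, shows that $\E_\xi[\phi^2]\le C\,\E_\xi[V]$. Since $\E_\epsilon[g_i^2]=\phi^2+V$, averaging over $\xi$ and the covariates and using \eqref{Moments} and \eqref{Omega} gives
\begin{align}\label{Prediction}
\E\|g\|_n^2\le C\,\frac\tau n(\log n)^4 .
\end{align}

\emph{Step 3: the second application of $W$.} We use the rectangle argument of \cite{lin2006random,biau2010layered}. For $j\ne i$, let $A_{ij}$ be the smallest box containing $\X_i$ and $\X_j$, and let $n_{ij}$ be the number of indices $l\ne i$ with $\X_l\in A_{ij}$. A leaf containing both points contains $A_{ij}$, so $w_{ij}\le\nu_j/N(A_{ij})$, where $0/0=0$. The multiplicities of these $n_{ij}$ indices are exchangeable under $\Pri$. Hence, on $\mathcal E$,
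$$W_{ij}\le\frac1{n_{ij}}\le\frac{2K}{n}\prod_{l=1}^p\frac{1}{1+L|X_{il}-X_{jl}|},$$
where $X_{il}$ is the $l$-th coordinate of $\X_i$. Each grid point carries at most $2n/K$ observations, so all column sums of $W$ are at most $C(\log n)^p$. By Jensen's inequality, $\|Wg\|^2\le\sum_{i,j}W_{ij}g_j^2\le C(\log n)^p\|g\|^2$. With \eqref{Prediction}, we obtain
$$\E\|g-Wg\|_n^2\le C\,\frac\tau n(\log n)^{p+4}.$$
Inserting this, \eqref{GridBias} and \eqref{FirstTerm} into \eqref{Identity} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Large}]
\emph{Step 1: the covariate distribution.} Let $I_j$ be i.i.d.\ Bernoulli($\ell$) variables independent of $\Theta$, and let $S=\sum_{j\ne i}\nu_jI_j$. By continuity we can choose $\ell\in(0,1)$ such that
\begin{align}\label{Half}
\mathbb P(S\ge k\mid\nu_i=0)=1/2 .
\end{align}
By \eqref{Moments}, $S$ has conditional mean $a\ell$ and conditional variance at most $2a\ell$. The inequalities of Markov and Chebyshev therefore give
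\begin{align}\label{Ell}
\frac{k}{2a}\le\ell\le\frac{16k}{a}.
\end{align}
Let $G=\lfloor\tau/(\log n)^2\rfloor$. Place $2G+1$ distinct points, which we call \emph{sites}, on the main diagonal of the cube, and label them $u=0,\dots,2G$ in their natural order. Odd sites are \emph{light} and have probability $\ell$. Even sites are \emph{heavy} and have probability $h=(1-G\ell)/(G+1)$. Since $\tau\le a/k$, we have $G\ell\le16/(\log n)^2$ and $h\ge1/(3G)$. Thus
\begin{align}\label{Masses}
nh\ge ah\ge\frac{k(\log n)^2}{3},\qquad\ell\le\frac{48h}{(\log n)^2}.
\end{align}
Let $m\equiv0$ and $\sigma=1$, so that $Y=\epsilon$.

Write $n_u$ for the number of observations at $u$ and $N_u=N(\{u\})$. Let $\mathcal E'$ be the event that $3nh/4\le n_u\le2nh$ for all heavy sites and $n_u\le nh/\log n$ for all light sites. Its complement is negligible by \eqref{Masses} and Chernoff's bounds. In particular, for a light site the failure probability is at most $(48e/\log n)^{(\log n)/3}$. In Steps 2 to 4 we fix covariates in $\mathcal E'$. Let $\mathcal G$ be the event that $N_u\ge ah/2$ for all heavy sites. Again by Chernoff's bound, its complement is negligible under every $\Pri$.

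\emph{Step 2: the possible trees.} Suppose that $\mathcal G$ holds, and call a site \emph{full} if $N_u\ge k$. Heavy sites are full and even have $N_u>k\log n$. Each leaf contains a non-empty set of consecutive sites, so there are at most $2G+1<t$ leaves and (B3) applies. A leaf with two full sites would contain a heavy site and be divisible, which is excluded. It follows that
\begin{itemize}
\item a full light site is alone in its leaf;
\item a light site that is not full shares its leaf with a heavy neighbor, by (B2);
\item the leaf of a heavy site $u$ contains, apart from $u$, at most the sites $u\pm1$, and these only if they are not full.
\end{itemize}
Hence the responses only decide which neighbor absorbs a light site that is not full.

\emph{Step 3: removing the dependence on the responses.} For $\X_i=u$, define
$$w^0_{ij}=\frac{\nu_j}{N_u}\one\{\X_j=u,\ N_u\ge k\},\qquad W^0_{ij}=\Ei[w^0_{ij}],\qquad\Delta=W-W^0 .$$
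The matrix $W^0$ depends only on the covariates and has one diagonal block for each site. Let $\pi(b)$ be the $\Pri$-probability that $b$ given indices other than $i$ have total multiplicity at least $k$, so that $\pi(0)=0$. By exchangeability, a block with $n_u=b+1\ge2$ has zero diagonal and all other entries equal to $\pi(b)/b$. Its eigenvalues are
\begin{align}\label{Eigen}
\pi(b)\ \text{ (once)}\qquad\text{and}\qquad-\pi(b)/b\ \text{ ($b$ times)} .
\end{align}
In particular, $\|W^0\|_{op}\le1$ and $\|W^0\|_F^2\le2(2G+1)$.

By Step 2, on $\mathcal G$ we have $w_{ij}-w^0_{ij}=\nu_j\gamma_{uu'}$ for $\X_i=u$ and $\X_j=u'$, with coefficients $|\gamma_{uu'}|\le\Gamma_{uu'}$. Here
$$\Gamma_{uu'}=\begin{cases}
2/(ah)&\text{if $|u-u'|\le2$ and $u$ or $u'$ is light,}\\
24/(ah(\log n)^2)&\text{if $u=u'$ is heavy,}\\
0&\text{otherwise.}
\end{cases}$$
The first case holds because a leaf $A$ with a heavy site has $N(A)\ge ah/2$. The second follows from $0\le1/N_u-1/N(A)\le2k/N_u^2$ and \eqref{Masses}.

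Let $F$ be the $n\times n$ matrix with entries $F_{ij}=(a/n)\Gamma_{uu'}$ for $\X_i=u$ and $\X_j=u'$. Its block $(u,u')$ has squared Frobenius norm $n_un_{u'}(a\Gamma_{uu'}/n)^2$, which is at most $C/\log n$ on $\mathcal E'$. Only five block diagonals are non-zero, so $\|F\|_{op}^2\le C/\log n$ and $\|F\|_F^2\le CG/\log n$. By \eqref{Moments}, $|\Delta_{ij}|\le2F_{ij}+O(n^{-10})$. Therefore, uniformly in the responses,
\begin{align}\label{DeltaNorms}
\|\Delta\|_{op}=o(1),\qquad\|\Delta\|_F^2=o(G).
\end{align}

Since $\Delta$ depends on $\epsilon$, the vector $\Delta\epsilon$ needs a separate argument. We have $(\Delta\epsilon)_i=\Ei[f_\Theta]$ with $f_\Theta=\sum_j(w_{ij}-w^0_{ij})\epsilon_j$. By (B1), $f_\Theta$ is an odd function of the in-bag errors and thus has mean zero. On $\mathcal G$, with $\X_i=u$,
$$f_\Theta^2\le5\sum_{u'}\Gamma_{uu'}^2\Big(\sum_{j:\X_j=u'}\nu_j\epsilon_j\Big)^2 .$$
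Lemma \ref{VarianceDrop} and \eqref{Moments} now give
$$\E_\epsilon[(\Delta\epsilon)_i^2]\le\rho\,\Ei\E_\epsilon[f_\Theta^2]\le C\sum_jF_{ij}^2+O(n^{-3}).$$
Summing over $i$, we obtain
\begin{align}\label{DeltaEps}
\E_\epsilon\|\Delta\epsilon\|^2=o(G).
\end{align}

\emph{Step 4: the bias.} Put $v_0=\|W^0\|_F^2/n=O(G/n)$. We have
$$g=W^0\epsilon+\Delta\epsilon,\qquad Wg=(W^0)^2\epsilon+W^0\Delta\epsilon+\Delta g .$$
By \eqref{Eigen}, the leading terms have mean squared norm $O(G)$. By \eqref{DeltaNorms} and \eqref{DeltaEps}, the other terms have mean squared norm $o(G)$. Hence
$$\E_\epsilon\|g\|_n^2=v_0+o(G/n),\qquad\E_\epsilon\|g-Wg\|_n^2=\frac1n\|W^0-(W^0)^2\|_F^2+o(G/n).$$
Since $g_i$ does not depend on $\epsilon_i$,
$$\E_\epsilon[\sRF]\le\E_\epsilon\|\epsilon-g\|_n^2=1+v_0+o(G/n),$$
which proves the first claim of the lemma. By \eqref{DeltaNorms}, $v=v_0+o(G/n)$ uniformly in the responses, and so $\E_\epsilon[(1-v)\sRF]\le1+o(G/n)$. Averaging over the covariates in \eqref{Identity} gives
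\begin{align}\label{Over}
\E[\sboot]-1\le-\frac1n\,\E\|W^0-(W^0)^2\|_F^2+o(G/n).
\end{align}

\emph{Step 5: each light site contributes a constant.} By \eqref{Eigen}, a site with $n_u=b+1\ge1$ contributes at least
$$\Psi(b)=\pi(b)^2(1-\pi(b))^2+\frac{\pi(b)^2}{b+1}$$
to $\|W^0-(W^0)^2\|_F^2$. Let $Z=\sum_{j\ne i}I_j\sim Bin(n-1,\ell)$. For a light site, $\mathbb P(n_u=b+1)=n\ell\,\mathbb P(Z=b)/(b+1)$, so its mean contribution is at least $n\ell\,\E[\Psi(Z)/(Z+1)]$.

Now $\pi(Z)=\Ei[\one\{S\ge k\}]$. By \eqref{Half} and Lemma \ref{VarianceDrop}, this variable has mean $1/2$ and variance at most $\rho/4$. Thus $\E[\pi(Z)(1-\pi(Z))]\ge(1-\rho)/4$. By \eqref{Ell}, $n\ell\ge1/2$, so that $\E[Z+1]\le3n\ell$ and $\E[(Z+1)^2]\le11(n\ell)^2$. The Cauchy--Schwarz inequality yields
\begin{align*}
n\ell\,\E\Big[\frac{\Psi(Z)}{Z+1}\Big]&\ge n\ell\,\frac{\big(\E[\pi(Z)(1-\pi(Z))]\big)^2}{\E[Z+1]}+n\ell\,\frac{\big(\E[\pi(Z)]\big)^2}{\E[(Z+1)^2]}\\
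&\ge\frac{(1-\rho)^2}{48}+\frac{1}{44\,n\ell}.
\end{align*}
If sampling is with replacement or $a\le0.9n$, then $1-\rho\ge0.09$. Otherwise $k=1$ by (B4), and $n\ell\le18$ by \eqref{Ell}. In both cases the last bound is at least a positive absolute constant. There are $G$ light sites, so \eqref{Over} gives $\E[\sboot]-1\le-cG/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Breiman}]
For a sufficiently small $c_2=c_2(s,p)>0$, Lemma \ref{Small} gives $\Bias(\sboot)\ge c\,r_n$ whenever $\tau\le c_2nr_n(\log n)^{-p-4}$. In the opposite case $\tau\ge\sqrt n$, because $s<p/2$. Lemma \ref{Large} then gives $\Bias(\sboot)\ge c\,r_n(\log n)^{-p-6}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Independent}]
Let $\X$ be uniform on the cube and $\sigma=1$, and write $b(m)=\E[\sboot]-1$. Put $q=\|W-W^2\|_F^2/n$. The matrix $W$ depends only on the covariates, so the laws of $v$ and $q$ do not depend on $m$. Since $W$ has zero diagonal, $\E_\epsilon\|H(I-W)\epsilon\|_n^2\le\|I-W\|_F^2/n=1+v$. For $m\equiv0$, \eqref{Identity} thus gives
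\begin{align}\label{Null}
b(0)\le-\E[v^2]-\E[q].
\end{align}
For general $m$, the terms that are linear in $\epsilon$ have mean zero, so
$$b(m)-b(0)=\E\Big[(1-v)\|H(I-W)\m\|_n^2-\|(W-W^2)\m\|_n^2\Big].$$

Let $m=m_\xi$ as in \eqref{Bumps}, where $K$ and $n/K$ grow like powers of $n$, and average over $\xi$. We have $\E\int m_\xi^2=c\,\delta^2$ and $\E(\int m_\xi)^2\le\delta^2/K$, and hence $\E\|H\m\|_n^2\ge c\,\delta^2$. Since $|m_\xi|\le\delta$,
$$(1-v)\|H(I-W)\m\|_n^2\ge\tfrac12\|H\m\|_n^2-\|W\m\|_n^2-4v\delta^2 .$$
Given covariates in $\mathcal E$, the vector $\m$ is centered. Its covariance matrix is block diagonal, with blocks of size at most $2n/K$ and entries bounded by $\delta^2$. Its operator norm is therefore at most $2\delta^2n/K$, and
$$\E_\xi\|W\m\|_n^2+\E_\xi\|(W-W^2)\m\|_n^2\le2\delta^2\frac nK(v+q).$$
Altogether, for constants $c_3,C_3>0$ depending only on $s$ and $p$,
\begin{align}\label{Alternative}
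2\Bias(\sboot)\ge\E_\xi[b(m_\xi)]-b(0)\ge\delta^2\Big(c_3-C_3\frac nK\,\E[v+q]\Big).
\end{align}

Choose $L=\lceil n^{1/(s+p)}\rceil$, so that $\delta^2\asymp(K/n)^2\asymp n^{-2s/(s+p)}$. If $\E[v+q]\le c_3K/(2C_3n)$, the first claim follows from \eqref{Alternative}. Otherwise $(\E[v])^2+\E[q]\ge c(K/n)^2$, and it follows from \eqref{Null}.

For the second claim, choose $L=\lceil n^{1/(2s+p)}\rceil$, so that $\delta^2\asymp K/n\asymp r_n$. If the worst-case bias is $o(r_n)$, then \eqref{Null} gives $\E[q]=o(r_n)$, while \eqref{Alternative} gives $\E[v+q]\ge c\,r_n$ eventually. Hence $\E[q]=o(\E[v])$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Example}]
Fix the covariates and put $\beta=2s/p<1$. We first bound the approximation error. Along the path from the root to the leaf of $\X_i$, the boxes $D$ are nested. Let $D_i$ be the last of them that contains $\X_i$, and let $\tilde m_i$ be the value of $m$ at the center of the final box of the leaf. This center lies in $D_i$. A box of level $l$ has diameter at most $2\cdot2^{-l/p}$, so $(m(\X_i)-\tilde m_i)^2\le4\cdot2^{-\beta l}$ if $D_i$ has level $l$.

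A given box of level $l<J$ equals $D_i$ for fewer than $2k$ indices $i$. Indeed, either Step 1 of the construction applies and the box contains fewer than $2k$ points, or Step 3 applies and $\X_i$ lies in the discarded half. There are $2^l$ boxes of level $l$, so the vector $\tilde\m=(\tilde m_i)_i$ satisfies
\begin{align}\label{Approx}
\|\m-\tilde\m\|_n^2\le\frac{8k}{n}\sum_{l<J}2^{l(1-\beta)}+4\cdot2^{-\beta J}\le C(k/n)^\beta .
\end{align}

If $\X_i$ lies in a leaf with $n_A\ge k$ observations, exchangeability gives $W_{ij}=1/(n_A-1)$ for each other observation $j$ in this leaf. Thus $W$ is symmetric and $v\le1/(k-1)$. It fixes the vectors that are constant on leaves, and it has norm at most $1/(k-1)$ on their orthogonal complement. This complement contains the range of $I-W$. Consequently $\|I-W\|_{op}\le2$ and
\begin{align}\label{Projection}
\sRF=\|(I-W)Y\|_n^2,\qquad\|g-Wg\|_n^2=\|W(I-W)Y\|_n^2\le\frac{\sRF}{(k-1)^2}.
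\end{align}
Since $(I-W)\tilde\m=0$, \eqref{Approx} gives
$$\E_\epsilon[\sRF]=\sigma^2(1+v)+\|(I-W)\m\|_n^2=\sigma^2(1+v)+O\big((k/n)^\beta\big).$$
This proves the bias bounds for $\sRF$ and $\tilde\sigma^2$, and also for $\sfast$, because $a\ge n/2$. The bound for $\sboot$ follows from \eqref{Identity}, \eqref{Projection} and $(1-v)(1+v)=1-v^2$.

Finally, a Gaussian vector $Z\sim N(\theta,\Sigma)$ in $\R^n$ satisfies
$$\Var\big(\|Z\|_n^2\big)\le\frac{2\|\Sigma\|_{op}^2+4\|\Sigma\|_{op}\|\theta\|_n^2}{n}.$$
Hence $\Var_\epsilon(\sRF)\le C/n$. By \eqref{Projection} and $\|W\|_{op}\le1$, the conditional variance of $\hat R_B$ given the data is at most $6(\sRF)^2/n$. Each of these two fluctuations adds at most $Cn^{-1/2}$ to the $L_1$-error, and the term $\|g-Wg\|_n^2$ is $O(k^{-2})$ in $L_1$ by \eqref{Projection}. This proves the last statement.
\end{proof}

\end{document}
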